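# Dimension-Free Communication for Federated Composition Optimization with a Shared Inner Map

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated composition optimization, clients may differ in their inner maps, their outer functions, or both. Existing analyses combine the two kinds of heterogeneity into one error term and exchange full model vectors. We show that they have very different communication costs. We use the assumptions of Huang (2022), in which the inner Jacobian is bounded in Frobenius norm.

When the inner map is shared, the optimal cost of finding an $\epsilon$-stationary point is $\Theta(\epsilon^{-3})$ bits per client, with no logarithmic factor and no dependence on the model dimension, the inner dimension or the number of clients. Our algorithm attains this cost in $O(\epsilon^{-2})$ rounds. Its stochastic version also uses only $O(\epsilon^{-3})$ samples per client. The lower bound holds for every randomized protocol, even with unlimited local computation. In contrast, inner heterogeneity of order $\epsilon$ already forces $\Omega(d)$ bits in dimension $d$.

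## 1 Introduction

Many learning objectives apply an outer criterion to the output of an inner model. With $M\ge2$ clients, this gives the problem

$$
\min_{x\in\mathbb R^d}\;F(x):=\frac1M\sum_{m=1}^M f^m\big(g^m(x)\big),\tag{1}
$$

where client $m$ holds $g^m:\mathbb R^d\to\mathbb R^p$ and $f^m:\mathbb R^p\to\mathbb R$, possibly as expectations. Huang (2022) proposed the MFCGD and AdaMFCGD algorithms for (1). That paper measures outer and inner heterogeneity by separate constants $\delta_f$ and $\delta_g$, but they play similar roles in its bounds. The following two applications have outer heterogeneity only.

**1) Private labels on public inputs.** Let $\phi_j(x)$ be the model's prediction on the $j$-th of $p$ public inputs, and let client $m$ hold its own labels $b^m_j$. Take
$$g(x)=p^{-1/2}(\phi_j(x))_{j\le p},\qquad f^m(y)=\frac1p\sum_j\mathrm{loss}(\sqrt p\,y_j,b_j^m).$$
If the predictions and the loss are uniformly Lipschitz and smooth, then the smoothness and gradient bounds below are independent of $d$ and $p$.

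**2) Private criteria for a shared model.** Let $g(x)$ list the model's losses on common tasks or population groups. Each client judges this list by its own risk or fairness criterion $f^m$, which need not be separable.

In these problems the clients can exchange model gradients, at a cost of $d$ numbers per round, or outer gradients, at a cost of $p$ numbers. Both dimensions may be very large. This suggests the question:

> **If the clients differ only in their outer functions, how much must they communicate, and must the amount grow with either dimension?**

**Table 1.** Costs per client of reaching $\mathbb E\|\nabla F\|\le\epsilon$. The rates in the first two rows are those stated in the cited papers.

| Method | Inner maps | Samples | Rounds | Total communication |
|---|---|---|---|---|
| Local-SCGDM (Gao et al., 2022) | different | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ | at least $d$ reals per round |
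| MFCGD, AdaMFCGD (Huang, 2022) | different | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(d\epsilon^{-2})$ reals |
| Exchanging outer gradients | shared | exact oracles | $O(\epsilon^{-2})$ | $O(p\epsilon^{-2})$ reals |
| **Theorem 2** | shared | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})$ **bits** |
| **Theorem 3**, lower bound | shared | any | any | $\Omega(\epsilon^{-3})$ **bits** |
| **Theorem 4**, lower bound | $\delta_g\gtrsim\epsilon$ | any | any | $\Omega(d)$ bits |

Our contributions are as follows.

1. We give an outer-gradient tracking algorithm (OGT) and a stochastic momentum version (MOGT). They use $O(\epsilon^{-3})$ bits per client in every dimension.
2. We prove a matching lower bound. We construct one inner map and $2^{\Omega(\epsilon^{-3})}$ outer functions whose compositions have pairwise disjoint sets of $\epsilon$-stationary points.
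3. We identify the limits of this result. Dimension-free communication tolerates inner heterogeneity up to order $\epsilon$ and fails beyond it. It also fails if the Frobenius norm is replaced by the spectral norm. For affine inner maps, $\tilde O(\epsilon^{-2})$ bits suffice.

## 2 Related Works

### 2.1 Composition Optimization

Stochastic compositional gradient methods were developed by Wang et al. (2017). Federated versions include those of Huang et al. (2021), Gao et al. (2022) and Huang (2022). Khanduri et al. (2023) treat an outer function applied to the average of the inner maps. These works count samples and rounds, and their messages contain model vectors. We use the assumptions and the three momentum estimators of Huang (2022), but none of that paper's theorems.

### 2.2 Communication Lower Bounds

Tsitsiklis and Luo (1987) initiated the study of the bit complexity of convex optimization. Their bounds grow with the dimension. For nonconvex problems, Patel et al. (2022) bound the number of rounds under heterogeneity assumptions, and X. Huang et al. (2022) do so for classes of compression operators. Both build on the chain functions of Carmon et al. (2020).

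Our bound places no restriction on the encoding or on local computation. From Carmon et al. we borrow the idea of finding a large gradient at the first unfinished block.

### 2.3 Compressed Optimization Methods

DIANA (Mishchenko et al., 2019) and EF21 (Richtárik et al., 2021) transmit corrections to a stored gradient estimate. SEGA (Hanzely et al., 2018) updates such an estimate from random linear measurements, in the manner of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Our tracker is of this type. It stores the outer gradient and measures it in a basis that changes with the inner Jacobian.

The closest dimension-free guarantees use smoothness matrices or Hessians of small trace or effective rank (Safaryan et al., 2021; Yue et al., 2023; Li et al., 2025). Our assumptions give no such bound. For example, $g(x)=\sqrt{1+\|x\|^2}$ and $f(y)=y$ have smoothness and gradient bounds equal to one, while $\nabla^2F(0)=I_d$.

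## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and **Frobenius for matrices**, as in Huang (2022). The Jacobian $\nabla g(x)$ is a $p\times d$ matrix. We write $\Pi_C$ for projection onto the centered ball of radius $C$, and $\lfloor s\rceil$ for a nearest integer to $s$.

### 3.2 Communication Model

Each client has a two-way link to the server. All parties share random coins and know a *reference pair* $(f^0,g^0)$, which is not part of the objective. The inner map is *shared* if $g^m=g^0$ for every $m$. The choice $f^0=0$ is always available.

Messages are self-delimiting bit strings. A client's actions depend only on its own data, the public information, the coins, and the bits exchanged on its link.

A protocol *solves* (1) if all clients output the same point $\hat x$ and $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Its *cost* is the expected number of bits on a link, counting both directions, maximized over links and instances.

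## 4 Outer-Gradient Tracking Algorithms

With a shared inner map, the gradient has the form $u^\top v$, and everyone knows the Jacobian $u$. Only the outer gradient $v$ has to be communicated. An error in $v$ matters only to the extent that $u^\top$ detects it.

Algorithm 1 therefore measures $v$ along the singular directions of $u$, sampling each direction according to its squared singular value. It retains old measurements when the directions change.

**Algorithm 1 (OGT).** The inputs are $T,\eta,\gamma,K$. Set $x_1=0$ and $\hat v_1=\hat v_1^m=0$. The vector $\hat v_t$ is public, and $\hat v_t^m$ is stored by client $m$ and the server. For $t=1,\dots,T$:

1. Everyone computes $h_t=g^0(x_t)$ and $u_t=\nabla g^0(x_t)$. Client $m$ computes $v_t^m=\nabla f^m(h_t)-\nabla f^0(h_t)$.
2. By a common rule, write $u_tu_t^\top=\sum_{i=1}^p\lambda_i a_ia_i^\top$ with orthonormal $a_i$. Using fresh public coins, include each $i$ in a set $S_t$ with probability
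$$\pi_i=\min\Big\{1,\frac{K\lambda_i}{TC_g^2}\Big\}.$$
3. For $i\in S_t$, client $m$ sends $n_i^m=\lfloor\langle a_i,v_t^m-\hat v_t^m\rangle/\gamma\rceil$. Set $\tilde v_t^m=\hat v_t^m+\gamma\sum_{i\in S_t}n_i^ma_i$.
4. For $i\in S_t$, the server broadcasts $n_i=\lfloor\langle a_i,\frac1M\sum_m\tilde v_t^m-\hat v_t\rangle/\gamma\rceil$. Set $\tilde v_t=\hat v_t+\gamma\sum_{i\in S_t}n_ia_i$.
5. Set $w_t=u_t^\top(\nabla f^0(h_t)+\tilde v_t)$ and $x_{t+1}=x_t-\eta w_t/\|w_t\|$. If $w_t=0$, set $x_{t+1}=x_t$.
6. Set $\hat v_{t+1}=\Pi_{\delta_f}[\tilde v_t]$ and $\hat v_{t+1}^m=\Pi_{\delta_f}[\tilde v_t^m]$.

Output one of $x_1,\dots,x_T$, chosen uniformly with public coins.

An integer $n$ is encoded by a sign bit, $|n|$ ones and a final zero. If $S_t$ is empty, the iteration involves no communication.

**MOGT.** For stochastic problems, suppose that $g(x)=\mathbb E g(x;\zeta)$ is shared and that all parties can draw the same samples $\zeta$ using public coins. The samples $\xi^m$ defining $f^m(y)=\mathbb E f^m(y;\xi^m)$ remain private.

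Take $f^0=0$ and $\delta_f=C_f$. Replace step 1 by minibatch versions of the STORM estimators (Cutkosky and Orabona, 2019) used in Huang (2022):

$$
\begin{aligned}
h_{t+1}&=g(x_{t+1};\mathcal B)+(1-\alpha)\big(h_t-g(x_t;\mathcal B)\big),\\
u_{t+1}&=\Pi_{C_g}\big[\nabla g(x_{t+1};\mathcal B)+(1-\alpha)(u_t-\nabla g(x_t;\mathcal B))\big],\\
v^m_{t+1}&=\Pi_{C_f}\big[\nabla f^m(h_{t+1};\mathcal B^m)+(1-\alpha)(v_t^m-\nabla f^m(h_t;\mathcal B^m))\big].
\end{aligned}\tag{2}
$$

Here $\mathcal B$ and $\mathcal B^m$ are fresh independent batches of size $b$, and a batch argument denotes an average. The initial estimators are averages over batches of size $b_1$.

## 5 Convergence Analysis

The following assumptions apply to $m=0,\dots,M$. Proofs are in the Appendix.

**Assumption 1 (Lipschitz gradients).** The maps $\nabla f^m$ and $\nabla g^m$ are Lipschitz with constants $L_f$ and $L_g$.

**Assumption 2 (Bounded gradients).** Everywhere, $\|\nabla f^m\|\le C_f$ and $\|\nabla g^m\|\le C_g$.

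**Assumption 3 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 4 (Heterogeneity).** Everywhere,
$$\|\nabla f^m-\nabla f^0\|\le\delta_f,\qquad \|g^m-g^0\|\le\delta_g,\qquad\|\nabla g^m-\nabla g^0\|\le\delta_g.$$

Assumption 4 is Assumption 6 of Huang (2022), with distances measured from the reference pair. We take $0<\delta_f\le C_f$, since $f^0=0$ permits $\delta_f=C_f$. Put
$$L=C_fL_g+C_g^2L_f,\qquad G=C_g\delta_f.$$
By the chain rule, $F$ is $L$-smooth.

The key lemma bounds the tracking error and the message length by the same quantity. It allows the Jacobians to depend arbitrarily on earlier errors.

**Lemma 1.** *Suppose steps 2–4 and 6 are run on any adapted inputs satisfying*
$$\|u_t\|\le C_g,\qquad\|v_t^m\|\le\delta_f,\qquad\sum_{t<T}\mathbb E\|v_{t+1}^m-v_t^m\|\le\Lambda\quad\text{for each }m.$$
*Let $K=(\delta_f^2+4\delta_f\Lambda)/\gamma^2$ and $\bar v_t=\frac1M\sum_mv_t^m$. Then each link carries at most $9K$ bits in expectation, and*
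$$\frac1T\sum_{t=1}^T\mathbb E\|u_t^\top(\tilde v_t-\bar v_t)\|^2\le3\gamma^2C_g^2.$$

### 5.1 Convergence Properties of OGT and MOGT

**Theorem 1.** *Under Assumptions 1–4, suppose $\delta_g(C_f+C_gL_f)\le\epsilon/8$. Set*
$$\eta=\frac{\epsilon}{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad\gamma=\frac{\epsilon}{14C_g},\qquad\Lambda=\frac{8C_gL_f\Delta}{\epsilon},$$
*and choose $K$ as in Lemma 1. Then OGT solves (1) in at most $T$ rounds, with cost*
$$O\Big(\frac{G^2}{\epsilon^2}+\frac{G\,C_g^2L_f\Delta}{\epsilon^3}\Big).\tag{3}$$
*The implied constant is universal.*

**Remark 1.** The bound (3) contains none of $d,p,M,L_g$. A rapidly turning Jacobian may increase the number of rounds, but it does not increase this bound on the bits. The bound is dimension-free only when $C_g$ is. For example, the identity map has $C_g=\sqrt d$.

**Theorem 2.** *In the setting of MOGT, suppose Assumptions 1 and 2 hold for every sample function and Assumption 3 holds. Suppose the samples of $g$, $\nabla g$ and $\nabla f^m$ are unbiased with variance at most $\sigma^2$. For $\epsilon\le1$, take $\eta,T,\gamma$ as in Theorem 1 and $\alpha=\epsilon$.*

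*With suitable $b=O(\epsilon^{-1})$, $b_1=O(\epsilon^{-2})$ and $K=O(\epsilon^{-3})$, MOGT solves (1) using $O(\epsilon^{-3})$ samples per client, $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-3})$ expected bits per client. The constants depend only on $C_f,C_g,L_f,L_g,\sigma,\Delta$.*

### 5.2 Lower Bounds

**Theorem 3.** *There is a universal $c>0$ with the following property. Let*
$$H=\min\{C_g^2L_f\Delta,\ \delta_fL_g\Delta,\ G^2\},\qquad 0<\epsilon\le cH/G.$$
*Every protocol that solves (1) under Assumptions 1–4 with $\delta_g=0$ has cost at least*
$$c\,GH/\epsilon^3.$$
*The hard instances have $d,p=O(GH/\epsilon^3)$. The bound holds even if every party knows its own functions completely.*

**Remark 2.** For any fixed positive constants, Theorems 1 and 3 give the optimal cost $\Theta(\epsilon^{-3})$ for a shared inner map. If $L_f\Delta\le\delta_f^2$ and $C_g^2L_f\le\delta_fL_g$, then throughout the range of Theorem 3 they match in every parameter:
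$$\Theta\big(C_g^3L_f\delta_f\Delta\,\epsilon^{-3}\big).$$

**Remark 3 (Rounds with limited bandwidth).** Fix the constants and allow $W$ bits per link per round. Theorem 3 requires $\Omega(\epsilon^{-3}/W)$ rounds.

For an upper bound, let the clients send $\lfloor\langle a_i,v_t^m\rangle/\gamma\rceil$ in fixed-length binary, and let the server return the rounded average. Use this value to overwrite the corresponding coordinate of $\hat v_t$. Its error is at most $\gamma$, so the error bound of Lemma 1 has the same proof. The expected number of rounds is $O(T)+\tilde O(K/W)$. Thus the optimal round complexity is $\tilde\Theta(\epsilon^{-3}/W)$ for $1\le W\le1/\epsilon$.

**Remark 4 (Affine inner maps).** Some dependence on $L_g$ in Theorem 3 is necessary. Suppose the shared map is affine, with Jacobian $u$ and eigenpairs $(\lambda_i,a_i)$ of $uu^\top$. Apply coordinate descent with importance sampling (Nesterov, 2012) to $\bar f=\frac1M\sum_m f^m$, as follows.

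Choose $i$ with probability $\lambda_i/\|u\|^2$. Communicate a value $q$ within $\gamma$ of $\langle a_i,\nabla\bar f(g(x))\rangle$, and move $x$ so that $g(x)$ changes by $-qa_i/L_f$. By smoothness, the expected decrease is at least
$$\frac{\|\nabla F(x)\|^2/C_g^2-\gamma^2}{2L_f}.$$
Taking $\gamma=\epsilon/(2C_g)$ gives a cost of $\tilde O(\epsilon^{-2})$ bits.

**Theorem 4.** *Suppose $\delta_g\ge20\epsilon/C_f$ and $\epsilon\le\frac1{30}\min\{C_fC_g,C_fL_g,\Delta\}$. Every protocol that solves (1) in dimension $d$ has cost $\Omega(d)$ as $d\to\infty$. This holds even when $p=1$ and all outer functions are the same linear function.*

For fixed constants, Theorems 1 and 4 place the threshold for dimension-free communication at $\delta_g\asymp\epsilon$. Outer heterogeneity has no such threshold.

## 6 Conclusions

Under a Frobenius bound on the Jacobian, outer heterogeneity can be resolved with $\Theta(\epsilon^{-3})$ bits per client in any dimension. Inner heterogeneity of order $\epsilon$ requires a number of bits that grows with the dimension. We have not determined the exact dependence on all constants outside the range in Remark 2, or the optimal number of rounds when $W\gg1/\epsilon$.

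## References

- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- H. Gao, J. Li and H. Huang. On the convergence of local stochastic compositional gradient descent with momentum. *ICML*, 2022.
- F. Hanzely, K. Mishchenko and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.
- F. Huang. Faster adaptive momentum-based federated methods for distributed composition optimization. arXiv preprint, 2022.
- F. Huang, J. Li and H. Huang. Compositional federated learning: Applications in distributionally robust averaging and meta learning. arXiv:2106.11264, 2021.
- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
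- P. Khanduri, C. Li, R. I. Sultan, Y. Qiang, J. Kliewer and D. Zhu. FedDRO: Federated compositional optimization for distributionally robust learning. arXiv:2311.12652, 2023.
- Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. *ICLR*, 2025.
- K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv preprint, 2019.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- P. Richtárik, I. Sokolov and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- M. Safaryan, F. Hanzely and P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. *NeurIPS*, 2021.
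- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.
- M. Wang, E. X. Fang and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint, 2023.

## A Appendix

### A.1 Proofs of the Upper Bounds

**Proof of Lemma 1.** We treat the client trackers and the public tracker together. Let $v_t$ denote the target, either $v_t^m$ or $\bar v_t$, and let $\hat v_t,\tilde v_t$ denote its estimates. In both cases $\|v_t\|\le\delta_f$, and the expected total variation of the target is at most $\Lambda$. Put
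$$e_t=v_t-\hat v_t,\qquad\tilde e_t=v_t-\tilde v_t,\qquad D_t=\sum_{i\in S_t}\langle a_i,e_t\rangle^2.$$

Coordinates outside $S_t$ do not change. For $i\in S_t$ we have $|\langle a_i,\tilde e_t\rangle|\le\gamma$, because at most two roundings occur, each with error at most $\gamma/2$. Hence
$$\|\tilde e_t\|^2\le\|e_t\|^2-D_t+\gamma^2|S_t|.\tag{4}$$

Projection gives $\|v_t-\hat v_{t+1}\|\le\|\tilde e_t\|$. Also,
$$
\|e_{t+1}\|^2-\|v_t-\hat v_{t+1}\|^2
=\langle v_{t+1}-v_t,\ v_{t+1}+v_t-2\hat v_{t+1}\rangle
\le4\delta_f\|v_{t+1}-v_t\|.
$$
Since $\sum_i\lambda_i=\|u_t\|^2\le C_g^2$, we have $\mathbb E|S_t|\le K/T$. Summing (4) and using $\|e_1\|\le\delta_f$ yields
$$\sum_{t=1}^T\mathbb ED_t\le\delta_f^2+4\delta_f\Lambda+\gamma^2K=2\gamma^2K.\tag{5}$$

*Error bound.* The definition of $\pi_i$ gives $(1-\pi_i)\lambda_i\le(TC_g^2/K)\pi_i$. Condition on everything before $S_t$ is drawn. Then
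$$
\mathbb E\|u_t^\top\tilde e_t\|^2
\le\sum_i(1-\pi_i)\lambda_i\langle a_i,e_t\rangle^2+\gamma^2C_g^2
\le\frac{TC_g^2}{K}\,\mathbb ED_t+\gamma^2C_g^2.
$$
Averaging over $t$ and applying (5) proves the error bound.

*Bit bound.* The integer $n$ sent for coordinate $i$ satisfies $\gamma n=\langle a_i,e_t-\tilde e_t\rangle$. Its code length is therefore
$$|n|+2\le3+\frac{|\langle a_i,e_t\rangle|}{\gamma}\le\frac72+\frac{\langle a_i,e_t\rangle^2}{2\gamma^2}.$$
By (5), one tracker uses at most $\frac72K+K$ bits in expectation. Each link carries the updates of two trackers. ∎

**Proof of Theorem 1.** For $w_t\ne0$,
$$\langle\nabla F(x_t),w_t/\|w_t\|\rangle\ge\|\nabla F(x_t)\|-2\|w_t-\nabla F(x_t)\|.$$
Smoothness then gives
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|w_t-\nabla F(x_t)\|+L\eta^2/2.$$
This inequality also holds when $w_t=0$. Summing it and substituting $\eta$ and $T$ gives
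$$\mathbb E\|\nabla F(\hat x)\|\le\frac\epsilon2+\frac2T\sum_t\mathbb E\|w_t-\nabla F(x_t)\|.\tag{6}$$

We have $\|v_{t+1}^m-v_t^m\|\le2L_fC_g\eta$ and $\eta(T-1)\le4\Delta/\epsilon$. Thus Lemma 1 applies with the stated $\Lambda$, and
$$\frac1T\sum_t\mathbb E\|u_t^\top(\tilde v_t-\bar v_t)\|\le\sqrt3\,\gamma C_g\le\epsilon/8.\tag{7}$$

By Assumption 4,
$$\big\|u_t^\top(\nabla f^0(h_t)+\bar v_t)-\nabla F(x_t)\big\|\le\delta_g(C_f+C_gL_f)\le\epsilon/8.$$
Substituting these two bounds into (6) proves the accuracy claim. The cost is at most $9K$, where
$$K=196\big(G^2\epsilon^{-2}+32\,G\,C_g^2L_f\Delta\,\epsilon^{-3}\big).\qquad∎$$

**Proof of Theorem 2.** Each line of (2) estimates a mean $\phi(z_t)$ using an $\ell$-Lipschitz sample map. Here $(z_t,\ell)$ is $(x_t,C_g)$, $(x_t,L_g)$ or $(h_t,L_f)$. In each case $z_{t+1}$ is determined before the relevant batch is drawn.

Let $\hat\phi$ be the batch average. Before projection, the new error is $(1-\alpha)$ times the old error, plus
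$$
\alpha(\hat\phi-\phi)(z_{t+1})+(1-\alpha)\big[(\hat\phi-\phi)(z_{t+1})-(\hat\phi-\phi)(z_t)\big].
$$
This added term has conditional mean zero. Projection cannot increase the error, since the target lies in the ball. The mean squared error $E_t$ therefore satisfies
$$E_{t+1}\le(1-\alpha)E_t+\frac2b\big(\alpha^2\sigma^2+\ell^2\,\mathbb E\|z_{t+1}-z_t\|^2\big).\tag{8}$$

Take $b=\lceil\kappa/\epsilon\rceil$ and $b_1=\lceil\kappa/\epsilon^2\rceil$, where $\kappa\ge1$. Since $\|x_{t+1}-x_t\|\le\eta=O(\epsilon)$, induction in (8) bounds the mean squared errors of $h_t$ and $u_t$ by $O(\epsilon^2/\kappa)$. Next,
$$h_{t+1}-h_t=g(x_{t+1};\mathcal B)-g(x_t;\mathcal B)-\alpha\big(h_t-g(x_t;\mathcal B)\big)$$
has mean squared norm $O(\epsilon^2)$, uniformly in $\kappa$. Applying (8) again gives $\mathbb E\|v_t^m-\nabla f^m(h_t)\|^2=O(\epsilon^2/\kappa)$.

The chain rule gives
$$
\|u_t^\top\bar v_t-\nabla F(x_t)\|
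\le C_f\|u_t-\nabla g(x_t)\|+C_gL_f\|h_t-g(x_t)\|+\frac{C_g}M\sum_m\|v_t^m-\nabla f^m(h_t)\|.
$$
For a large enough constant $\kappa$, the expectation of this bound is at most $\epsilon/8$.

Finally, nonexpansiveness of projection gives
$$\|v_{t+1}^m-v_t^m\|\le L_f\|h_{t+1}-h_t\|+2\alpha C_f.$$
Lemma 1 thus applies with $\Lambda=O(T\epsilon)=O(\epsilon^{-1})$, so $K=O(\epsilon^{-3})$. Equations (6) and (7) prove the accuracy claim. Each client uses $O(b_1+Tb)=O(\epsilon^{-3})$ samples. ∎

### A.2 The Hard Family

We first record a counting argument and a standard packing bound.

**Lemma 2.** *Consider $Q$ instances that have the same reference pair and the same data for client 1. Suppose their sets $\{x:\|\nabla F(x)\|\le4\epsilon\}$ are pairwise disjoint. Every protocol solving all of them has cost at least $(\log_2Q-2)/4$.*

*Proof.* Let the cost be $B$ and choose an instance uniformly. By Markov's inequality, with probability at least $1/2$ the output is $4\epsilon$-stationary and link 1 carries at most $4B$ bits. Once all coins are fixed, client 1 has at most $2^{4B+1}$ possible outputs on such transcripts. Each output succeeds on at most one instance. Hence $1/2\le2^{4B+1}/Q$. ∎

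For $0<\nu\le1/4$, there is a set $\mathcal C\subset\{\pm k^{-1/2}\}^k$ with
$$|\langle c,c'\rangle|\le\nu\quad(c\ne c'),\qquad|\mathcal C|\ge\tfrac12e^{\nu^2k/2}.\tag{9}$$
To obtain it, choose vectors greedily. By Hoeffding's inequality, each choice excludes at most a $2e^{-\nu^2k/2}$ fraction of the candidates.

The construction stores $N$ secret codewords in $N$ blocks of $x$. A wrong block is pulled toward the origin, and the first block near the origin is pushed toward its codeword. That push needs a Jacobian of rank $k$, but only one block uses it at a time. All other blocks need only rank-one Jacobians. This keeps the Frobenius norm bounded.

**One block.** Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\theta'<0$ on $(0,1)$. Define
$$\omega(t)=\theta(9-10t),\qquad\rho(r)=\int_0^r\theta(2-2s)\,ds.$$
Thus $\omega$ increases from $0$ to $1$ on $[0.8,0.9]$. The function $\rho$ vanishes on $[0,1/2]$ and has derivative $1$ on $[1,\infty)$.

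For $c\in\mathcal C$ and $z\in\mathbb R^k$, put
$$\psi_c(z)=2\rho(\|z\|)\,\theta(\|z\|-3)\,\omega\Big(\frac{\langle c,z\rangle}{\|z\|}\Big),\qquad P_c(z)=\rho(\|z\|)-\psi_c(z),$$
with $\psi_c(0)=0$. Each $\psi_c$ is smooth and takes values in $[0,8]$. Its gradient and the operator norm of its Hessian are bounded by universal constants. Its support lies in $1/2\le\|z\|\le4$ and in the cone
$$\mathcal K_c=\{z\ne0:\langle c,z\rangle\ge0.8\|z\|\}.$$
These cones are pairwise disjoint. A common point would imply $\|c+c'\|\ge1.6$, and hence $\langle c,c'\rangle\ge0.28>\nu$.

**Lemma 3.** *There is a universal $\tau_1\in(0,1]$ such that:*

(i) *If $\|z\|\ge1$ and $\|\nabla P_c(z)\|<\tau_1$, then $\|z\|>3$ and $z\in\mathcal K_c$.*

(ii) *If $\|z\|\le1$ and $\mu>0$, then $\|\nabla P_c(z)-\mu c\|\ge0.4\mu$.*

*Proof.* Write $r=\|z\|$ and $t=\langle c,z\rangle/r$. For $0<r\le3$,
$$\nabla P_c(z)=\rho'(r)(1-2\omega(t))\frac zr-\frac{2\rho(r)\omega'(t)}r\Big(c-t\frac zr\Big).\tag{10}$$
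The two terms are orthogonal, and $\|c-tz/r\|=\sqrt{1-t^2}$.

For (i), when $1\le r\le3$ the squared norm of (10) is at least
$$(1-2\omega(t))^2+\big(\tfrac23\rho(1)\omega'(t)\big)^2(1-t^2).$$
This is continuous on $[-1,1]$. It is positive because $\omega(t)=1/2$ implies $t\in(0.8,0.9)$ and $\omega'(t)>0$. It therefore has a positive universal minimum. If $r\ge1$ and $z\notin\mathcal K_c$, the gradient has norm one. This proves (i).

For (ii), the case $z=0$ is immediate. If $|t|\le0.9$, the tangential component of $\nabla P_c-\mu c$ has norm at least $\mu\sqrt{1-t^2}>0.4\mu$. If $t>0.9$, the radial component is $-\rho'(r)-\mu t\le-0.9\mu$. If $t<-0.9$, it is $\rho'(r)-\mu t\ge0.9\mu$. ∎

**Selecting a block.** Let $x=(x_1,\dots,x_N)\in(\mathbb R^k)^N$. Define
$$\beta(z)=\theta(\|z\|-2)^2,\qquad\chi_i(x)=\theta(\|x_i\|-1)\,\theta\Big(2\sum_{j<i}\beta(x_j)\Big).$$
On the support of $\chi_i$ we have $\|x_i\|\le2$ and $\sum_{j<i}\beta(x_j)\le1/2$. The first condition gives $\beta(x_i)=1$. Hence the closed supports of $\chi_1,\dots,\chi_N$ are pairwise disjoint.

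The definition of $\beta$ gives $\|\nabla\beta\|^2\le O(1)\,\beta$. Consequently $\sum_{j<i}\beta(x_j)$ has a universally bounded gradient on the support of $\chi_i$. Its Hessian is block diagonal and has bounded operator norm. Thus the gradient and the Hessian operator norm of $\chi_i$ are bounded independently of $N$ and $k$.

For $V=(V_1,\dots,V_N)\in\mathcal C^N$, define
$$\Psi_V(x)=\sum_i\chi_i(x)^2\langle V_i,x_i\rangle,$$
$$\Phi_V(x)=\sum_i\Big[\rho(\|x_i\|)-\sum_{c\in\mathcal C}\langle c,V_i\rangle\psi_c(x_i)\Big]-\mu\Psi_V(x).$$

By disjointness of the supports, $|\Psi_V|\le2$, and a universal $A_1\ge1$ bounds both $\|\nabla\Psi_V\|$ and $\|\nabla\psi_c\|$. Fix
$$\mu=\frac{\tau_1}{4A_1},\qquad\nu=\frac{\mu}{10A_1},\qquad\tau=\frac\mu{10}.$$

**Lemma 4.** *We have $\Phi_V(0)-\inf\Phi_V\le10N$. If $\|\nabla\Phi_V(x)\|\le\tau$, then $x_i\in\mathcal K_{V_i}$ for every $i$. In particular, $x$ determines $V$.*

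*Proof.* The gap bound follows from $\Phi_V(0)=0$ and $\Phi_V\ge-8N-2$.

The $i$-th bracket in $\Phi_V$ equals $P_{V_i}(x_i)$ plus the terms with $c\ne V_i$. At most one of those terms is nonzero near any point, so their gradient has norm at most $\nu A_1=\mu/10$. If $\|\nabla\Phi_V(x)\|\le\tau$, then
$$\|\nabla P_{V_i}(x_i)\|\le\tau+\mu/10+\mu A_1<\tau_1\qquad\text{for every }i.$$
By Lemma 3(i), each block either has norm less than one, or has norm greater than three and lies in $\mathcal K_{V_i}$.

Suppose the first alternative occurs, and let $i$ be its first index. Near $x$ we have $\chi_i=1$, and every other $\chi_j$ vanishes. Lemma 3(ii) then gives
$$\|\nabla_{x_i}\Phi_V(x)\|\ge\|\nabla P_{V_i}(x_i)-\mu V_i\|-\mu/10\ge0.3\mu>\tau,$$
a contradiction. ∎

It remains to express $\Phi_V$ as a composition whose inner map does not depend on $V$.

**Lemma 5.** *Suppose $N\le\sqrt k$. There are a map $\hat g:\mathbb R^{Nk}\to\mathbb R^{1+N+2Nk}$, independent of $V$, and functions $\hat f_V$ such that*
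$$\hat f_V\circ\hat g=k^{-1/2}\Phi_V.$$
*For a universal $A\ge10$, the map $\nabla\hat g$ is bounded by $A$ and is $A$-Lipschitz in Frobenius norm. Each $\nabla\hat f_V$ is bounded by $A/2$ and is $(A/2)$-Lipschitz.*

*Proof.* Let $\hat g(x)=(y,z,\chi,s)$, where $\chi=(\chi_i(x))_i$ and
$$
y=\frac1{\sqrt N}\sum_i\rho(\|x_i\|),\qquad
z_i=\frac1{\sqrt N}\sum_{c\in\mathcal C}\psi_c(x_i)c,\qquad
s_i=\frac{\chi_i(x)x_i}{\sqrt k}.
$$
We bound the Jacobian of each component and its derivative in a unit direction $e=(e_1,\dots,e_N)$.

- The gradient of $y$ has norm at most one. Its Hessian is block diagonal with bounded operator norm.
- Locally, $z_i=N^{-1/2}\psi_c(x_i)c$ for a single $c$. Its Jacobian in $x_i$ is $N^{-1/2}c\nabla\psi_c^\top$, with derivative $N^{-1/2}c(\nabla^2\psi_c\,e_i)^\top$. Summing the squared Frobenius norms over $i$ gives $O(1)$ in both cases.
- Locally, at most one coordinate of $\chi$ is nonzero, so the bounds for $\chi_i$ apply.
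- Locally, at most one $s_i$ is nonzero, and $\|x_i\|\le2$ on its support. Let $R_i$ be the matrix with $R_ix=x_i$, so that $\|R_i\|=\sqrt k$. The Jacobian of $s_i$ and its derivative are
$$\frac{\chi_iR_i+x_i\nabla\chi_i^\top}{\sqrt k},\qquad
\frac{\langle\nabla\chi_i,e\rangle R_i+e_i\nabla\chi_i^\top+x_i(\nabla^2\chi_i\,e)^\top}{\sqrt k}.$$
Both have Frobenius norm $O(1)$.

This proves the bounds on $\hat g$. On the whole inner space, define
$$
\hat f_V(y,z,\chi,s)=\sqrt{\frac Nk}\Big(y-\sum_i\langle V_i,z_i\rangle\Big)
-\mu\,\theta\big(\|\chi\|^2+\|s\|^2-5\big)\sum_i\chi_i\langle V_i,s_i\rangle.
$$
The linear part has gradient norm $\sqrt{N(N+1)/k}\le\sqrt2$. The last sum is a bilinear form bounded by $\|\chi\|\|s\|$, and the cutoff confines it to a ball of radius $\sqrt6$. This gives the bounds on $\hat f_V$.

On the image of $\hat g$ we have $\|\chi\|^2+\|s\|^2\le1+4/k\le5$, so the cutoff equals one. Substitution gives $\hat f_V\circ\hat g=k^{-1/2}\Phi_V$. ∎

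### A.3 Proofs of the Lower Bounds

**Proof of Theorem 3.** Set
$$
k=\Big\lfloor\Big(\frac{\tau G}{4A^2\epsilon}\Big)^2\Big\rfloor,\qquad
N=\Big\lfloor\frac{H\sqrt k}{G^2}\Big\rfloor,\qquad
\ell=\frac{AG\Delta}{H}.
$$
Since $H\le G^2$, we have $N\le\sqrt k$. If the constant in the theorem is small enough, then $N\ge1$ and $k$ exceeds any prescribed universal constant. Moreover, $k=\Theta(G^2/\epsilon^2)$ and $N=\Theta(H/(G\epsilon))$.

Define
$$
g(x)=\frac{\ell C_g}{A}\,\hat g(x/\ell),\qquad
f_V(y)=\frac{\ell G}{A^2}\,\hat f_V\Big(\frac{Ay}{\ell C_g}\Big).
$$
Give every party the inner map $g$. Take $f^0=f^1=0$, and take $f^m=\frac M{M-1}f_V$ for $m\ge2$.

By Lemma 5 and $M/(M-1)\le2$,
$$
\|\nabla g\|\le C_g,\qquad
\operatorname{Lip}(\nabla g)\le\frac{C_g}{\ell}=\frac{H}{A\delta_f\Delta}\le L_g,
$$
$$
\|\nabla f^m\|\le\delta_f\le C_f,\qquad
\operatorname{Lip}(\nabla f^m)\le\frac{A\delta_f}{\ell C_g}=\frac{H}{C_g^2\Delta}\le L_f.
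$$

The objective is
$$F(x)=\frac{\ell G}{A^2\sqrt k}\,\Phi_V(x/\ell).$$
By Lemma 4 and $A\ge10$, its initial gap is at most $G^2\Delta N/(H\sqrt k)\le\Delta$. Thus Assumptions 1–4 hold with $\delta_g=0$.

If $\|\nabla F(x)\|\le4\epsilon$, the choice of $k$ gives $\|\nabla\Phi_V(x/\ell)\|\le\tau$. By Lemma 4, the $|\mathcal C|^N$ instances have pairwise disjoint sets of $4\epsilon$-stationary points. Lemma 2 and (9) give a cost of at least
$$\frac{N\log_2|\mathcal C|-2}{4}=\Omega(Nk)=\Omega(GH/\epsilon^3).$$
The dimensions are $d=Nk$ and $p\le4Nk$. ∎

**Proof of Theorem 4.** Take a code $\mathcal C\subset\mathbb R^d$ from (9) with $\nu=1/4$. Let $q(x)=\sqrt{1+\|x\|^2}$ and $\kappa=10\epsilon/C_f$. For $c\in\mathcal C$, give every party the outer function $f(y)=C_fy$, and set
$$
g^0=g^1=\kappa q,\qquad
g^m(x)=\kappa q(x)+\frac{M\kappa}{M-1}\big(q(x-c)-q(x)\big)\quad(m\ge2).
$$

Both $q$ and $\nabla q$ are $1$-Lipschitz. Hence $g^m$ differs from $g^0$ by at most $2\kappa\le\delta_g$ in value and in gradient. Its gradient is bounded by $3\kappa\le C_g$ and is Lipschitz with constant $3\kappa\le L_g$. The objective is $F(x)=10\epsilon\,q(x-c)$, whose initial gap is at most $10\epsilon\le\Delta$.

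If $\|\nabla F(x)\|\le4\epsilon$, then $\|x-c\|<1/2$. Distinct codewords are at distance at least $\sqrt{3/2}$, so these balls are disjoint. Lemma 2 gives a cost of $\Omega(d)$. ∎

Finally, use the functions $C_fg^m$ from this proof as outer functions, with the identity as the shared inner map. The objectives are unchanged, so the cost is still $\Omega(d)$, while the inner Jacobian has spectral norm one. The Frobenius norm in Assumption 2 therefore cannot be replaced by the spectral norm.
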